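# A Resolution Limit for Global Minimizers of the $L_1/L_2$ Poissonian Restoration Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chowdhury, Wang and Lou restore Poissonian images using $L_1/L_2$ on the gradient with a box constraint, and they give conditions under which ADMM converges subsequentially to a stationary point. We ask what would be gained by reaching a global minimizer. We consider large $n\times n$ images with intensities bounded away from zero and total variation $O(n)$, a nonnegative blur of fixed support, and a peak $1\le P\le cn^2$. We construct a stripe image on which, with high probability, every global minimizer has mean squared error at least a constant times
$$\max\{P^{-1}n^{-1/2},\ (nP)^{-2/3}\}.$$
This holds for all weights and all nonnegative boxes containing the intensity range of the class. If the blur is well conditioned, as in denoising, or if $P$ is bounded, this rate is attained on the whole class. Under the same condition, a local minimizer attains the minimax rate $1/(n\sqrt P)$ up to a logarithmic factor. The weights in both upper bounds may depend on the true image. At fixed peak, global minimization thus achieves only the square root of the minimax rate, up to logarithms.

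**Keywords** Image restoration · $L_1/L_2$ minimization · Poisson noise · Lower bound · Minimax rate

**Mathematics Subject Classification** 62G05 · 68U10 · 90C26

## 1 Introduction

Photon-counting devices in microscopy, astronomy and medicine record images with Poisson noise. A standard remedy combines the Poisson likelihood with total variation (TV) regularization [2, 3]. Since TV reduces contrast, the scale-invariant ratio $L_1/L_2$ on the gradient has been proposed in its place [4, 5, 6], usually with a box constraint to prevent divergence [7].

Chowdhury, Wang and Lou [1] brought this ratio to Poisson data. They proved, under suitable assumptions, that the alternating direction method of multipliers (ADMM) has a subsequence converging to a stationary point. They also reported higher peak signal-to-noise ratios (PSNR) than competing methods. A natural next goal is global minimization. Indeed, noise-free experiments in [6] found computed solutions with a larger objective value than the ground truth, which was taken as a reason to seek better solvers.

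We are not aware of any statistical error rate for the $L_1/L_2$ gradient model, whereas TV is well understood. For $N$ pixels, fixed Gaussian noise and total variation of order $\sqrt N$, TV attains the minimax mean squared error $N^{-1/2}$ up to logarithms [8, 9]. Sharp rates on rectangular partitions appear in [10], and Poisson intensities of bounded variation are treated in [11]. Suboptimality is known for linear smoothers [9], nonlocal means [12], and minimum contrast estimators over very large classes [13]. For several nonconvex regression penalties, local optima are as accurate as global ones [14]. In blind deconvolution, on the other hand, an algorithm can succeed because it avoids the global minimizer [15].

We show that the model of [1] is of the last kind. Let $N=n^2$ and
$$r(n,P):=\max\Big\{\frac1{P\sqrt n},\ \frac1{(nP)^{2/3}}\Big\}.\tag{1}$$
The table gives our bounds on the worst-case mean squared error over images with intensities bounded away from zero and total variation $O(n)$, for $1\le P\le cn^2$.

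| Reconstruction | Error | At fixed $P$ |
|---|---|---|
| Global minimizers, best weight and box (Theorems 1, 2) | $\asymp r(n,P)$ | $N^{-1/4}$ |
| A suitable local minimizer (Theorem 3) | $\lesssim (\ln n)^{3/2}/(n\sqrt P)$ | $N^{-1/2}(\ln N)^{3/2}$ |
| Any estimator (Proposition 1) | $\gtrsim 1/(n\sqrt P)$ | $N^{-1/2}$ |

The lower bounds hold for every nonnegative blur of fixed support. The upper bounds also require a well-conditioned blur or a bounded peak, and their weights may depend on the true image. Theorem 1 allows the parameters to be chosen with knowledge of both the data and the truth, so it covers tuning by best PSNR as in [1].

The mechanism is easy to describe at fixed $P$. The ratio never exceeds $\sqrt2\,n$, while fitting the noise improves the log-likelihood by order $n^2$. The fidelity weight must therefore be $O(1/n)$. Edges of total length $n$ cost about $\sqrt n$, so they survive only if they improve the log-likelihood by $n^{3/2}$. A bar of width much less than $\sqrt n$ does not. A wider box lowers both costs by the same factor, because the Poisson fidelity grows only linearly in the height of a bright pixel.

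Section 2 fixes the notation, and Section 3 constructs the test images. The error bounds are proved in Section 4. Section 5 compares them with TV and relates them to ADMM, and Section 6 concludes.

## 2 Preliminaries

An image is a vector indexed by the torus $\mathbb Z_n^2$. As in [1], $D=(D_x;D_y)$ is the periodic forward difference operator. We write
$$T(u):=\|Du\|_1,\qquad R(u):=\frac{\|Du\|_1}{\|Du\|_2}.$$
We use the elementary bounds
$$\|Du\|_2^2\le8\|u\|_2^2,\qquad T(u)\le4\|u\|_1,\qquad \|u-u(\cdot+(i,j))\|_1\le\max\{|i|,|j|\}\,T(u),\tag{2}$$
as well as
$$\|Du\|_2^2\le t\,T(u)\quad\text{for }u\in[0,t]^N.\tag{3}$$

Every proper nonempty set of pixels has at least four boundary edges, so the coarea formula gives $T(u)\ge4(\max u-\min u)$. With (3) and the Cauchy–Schwarz inequality, this yields $2\le R\le\sqrt2\,n$. A constant image with one altered pixel has $R=2$. We therefore set $R=2$ on constant images. This makes $R$ lower semicontinuous and does not change the infimum in (4) below.

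We divide intensities by the peak $P$. Given the true image $u^*$ and a blur $A$, put $m:=Au^*$. The data are independent variables $f_i\sim\mathrm{Poisson}(Pm_i)$. Up to an additive constant, the model [1, (7)] reads
$$\min_{u\in[t_1,t_2]^N}E(u):=R(u)+\beta K(u),\qquad K(u):=P\langle\mathbf 1,Au-m\rangle-\Big\langle f,\ln\frac{Au}{m}\Big\rangle,\tag{4}$$
where operations on vectors are entrywise and $0\ln0=0$. Note that $K(u^*)=0$. The box used in the experiments of [1] becomes $[0,1]$.

A feasible $\hat u$ is a *near-minimizer* if $E(\hat u)\le\inf E+1$. Every global minimizer is one. We write $\mathrm{MSE}(u):=\|u-u^*\|_2^2/N$. For fixed $0<a\le1/4$ and $L\ge1$, our image class is
$$\mathcal U:=\{u\in[a,1]^N:\ T(u)\le Ln\}.$$
Samples of a fixed piecewise smooth image have total variation of this order.

Finally, set $\Lambda:=(\ln n)^{3/2}$ and
$$\tau:=n\,r(n,P)=\max\{\sqrt n/P,\ (\sqrt n/P)^{2/3}\}.$$
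Considering $P\le\sqrt n$ and $P>\sqrt n$ separately, we find
$$P\tau\sqrt{\min\{1,\tau\}}=\sqrt n,\qquad 1/n\le\tau\le\sqrt n\quad(1\le P\le N).\tag{5}$$

## 3 Proposed Construction

For $4/n\le q\le n/4$, define
$$\ell:=\lceil q\rceil,\qquad \nu:=\lceil1/q\rceil,\qquad \delta:=\frac1{4\nu}.$$
Then $2\nu\ell\le n$ and $q/2\le\ell/\nu\le2q$. Let $\mathcal S$ consist of the columns with index in $[2i\ell,2i\ell+\ell)$ for $0\le i<\nu$. The *stripe image* is
$$u^q:=\tfrac12\mathbf 1+\delta\mathbf 1_{\mathcal S}.\tag{6}$$
For $q\ge1$ it is a single bar of contrast $1/4$. For $q<1$ it is a grating of faint lines. Its values lie in $[1/2,3/4]$ and $T(u^q)=n/2$, so $u^q\in\mathcal U$. Moreover,
$$\|Du^q\|_2^2=\frac n{8\nu}\le\frac{nq}8,\qquad Q:=\|u^q-\tfrac12\mathbf 1\|_2^2=\delta^2|\mathcal S|\in\Big[\frac{nq}{32},\frac{nq}8\Big].\tag{7}$$
Thus $Q$ is the squared error made by deleting the stripes.

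**Lemma 1** (cost of keeping the stripes) *If $\|u-u^q\|_2^2\le Q/8$, then $T(u)\ge n/8$ and $\|Du\|_2^2\le4q\,T(u)$.*

*Proof* The horizontal shift $e$ by $\ell$ pixels maps $\mathcal S$ into its complement. By (2) and the Cauchy–Schwarz inequality,
$$\ell\,T(u)\ge\sum_{i\in\mathcal S}(u_i-u_{i+e})\ge\delta|\mathcal S|-\sqrt{2|\mathcal S|}\,\|u-u^q\|_2\ge\frac{\delta|\mathcal S|}2=\frac{n\ell}8.$$
Furthermore, $\|Du\|_2^2\le2\|Du^q\|_2^2+16\|u-u^q\|_2^2\le nq/2\le4qT(u)$. $\square$

The upper bounds require an image close to the truth with a small ratio.

**Lemma 2** (comparison image) *Let $u^*\in\mathcal U$, $1\le k\le n$ and $s:=\max\{\sqrt k,\|Du^*\|_2\}$. There is a nonrandom $v\in[a,1]^N$ with*
$$\|v-u^*\|_2^2\le4k,\qquad T(v)\le(L+16)n,\qquad R(v)\le2(L+16)\,n/s.$$

*Proof* If $\|Du^*\|_2^2\ge k$, take $v=u^*$. Otherwise $s=\sqrt k$. In each of $\lceil k\rceil$ rows, reset two adjacent pixels to $1/4$ and $1$. Then $\|v-u^*\|_2^2\le\|v-u^*\|_1\le4k$ and $\|Dv\|_2^2\ge9k/16$, and the claims follow from (2). $\square$

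## 4 Error Analysis

We work with the following assumptions.

- **(B1)** $A$ is a periodic convolution whose kernel is nonnegative, sums to one, and is supported in $\{-b,\dots,b\}^2$ for a fixed $b$.
- **(B2)** $u^*\in\mathcal U$ and $1\le P\le N$.
- **(B3)** Either (i) $\|Ah\|_2\ge\alpha\|h\|_2$ for all $h$, with a fixed $\alpha>0$, or (ii) $P\le P_0$ for a fixed $P_0$.

Assumptions (B1) and (B2) are in force throughout, while (B3) is used only where stated. Denoising satisfies (B1) and (B3)(i). The $9\times9$ Gaussian kernel of [1] satisfies (B1).

The positive constants $c,C$ may change from line to line. They depend only on $a,L,b$, and on $\alpha$ or $P_0$ when (B3) is assumed. We always take $n$ larger than a threshold depending on the same quantities. *With high probability* means with probability at least $1-C/n$.

By (B1), $m\in[a,1]^N$, $\|Au\|_2\le\|u\|_2$, $T(Au)\le T(u)$ and $\langle\mathbf1,Au\rangle=\langle\mathbf1,u\rangle$. We define
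$$\xi:=\frac{f-Pm}{\sqrt{Pm}},\qquad \zeta:=A^T\frac{\xi}{\sqrt m}.$$

**Lemma 3** (noise bounds) *With high probability,*
$$\|\xi\|_2\le2n,\qquad 0<\langle\mathbf1,f\rangle\le2PN,\qquad\|\zeta\|_1\ge cN,\tag{8}$$
*and, for all $y\in\mathbb R^N$,*
$$|\langle\xi,y\rangle|\le C\min\Big\{\big(n\,T(y)\|y\|_2\big)^{1/2},\ \Lambda\,T(y)\Big\}+C\sqrt{\ln n}\,\|y\|_2.\tag{9}$$
*For each nonrandom $v\in[a,1]^N$, with high probability,*
$$K(v)\le C\big(P\|v-u^*\|_2^2+n\big).\tag{10}$$

*Proof* The $\xi_i$ are independent with mean zero and variance one. With $\mu=Pm_i\ge a$,
$$\ln\mathbb Ee^{t\xi_i}=\mu\big(e^{t/\sqrt\mu}-1-t/\sqrt\mu\big)\le t^2\qquad(|t|\le\sqrt a).\tag{11}$$
In particular, their moments of any fixed order are uniformly bounded. The first two claims in (8) follow from Chebyshev's inequality.

Next, $\mathbb E\zeta_i^2\ge(2b+1)^{-2}$ and $\mathbb E\zeta_i^4\le C$. Hölder's inequality then gives $\mathbb E|\zeta_i|\ge(\mathbb E\zeta_i^2)^{3/2}(\mathbb E\zeta_i^4)^{-1/2}\ge c$. Each $\zeta_i$ is independent of all but $C$ of the others, so $\operatorname{Var}\|\zeta\|_1\le CN$. This proves (8).

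For (9) we use a dyadic decomposition, in the spirit of the Haar argument in [8]. Let $J=\lfloor\log_2n\rfloor$. Let $M_j$ average over the shifts in $\{0,\dots,2^j-1\}^2$, and let $B_j$ average over the four shifts in $\{0,2^j\}^2$. Then $M_0=I$ and $M_{j+1}=M_jB_j$. With $\xi^j:=M_j^T\xi$,
$$\langle\xi,y\rangle=\langle\xi^J,y\rangle+\sum_{j<J}\langle\xi^j,(I-B_j)y\rangle.\tag{12}$$
By (2), $\|(I-B_j)y\|_1\le2^jT(y)$. Also $\|(I-B_j)y\|_2\le2\|y\|_2$. Interpolation gives
$$\|(I-B_j)y\|_{4/3}\le\big(2^{j+1}T(y)\|y\|_2\big)^{1/2}.\tag{13}$$

Each entry of $\xi^j$ averages $4^j$ distinct entries of $\xi$. By (11), $\ln\mathbb E\exp(t2^j\xi^j_i)\le t^2$ for $|t|\le\sqrt a\,2^j$. Chernoff's bound and a union bound show that, with high probability,
$$2^j\|\xi^j\|_\infty\le C\big(\sqrt{\ln n}+2^{-j}\ln n\big)\qquad(0\le j\le J).$$
Hence $\|\xi^J\|_2\le n\|\xi^J\|_\infty\le C\sqrt{\ln n}$, and the sum in (12) is at most $C\Lambda T(y)$ in absolute value.

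The same exponential bound gives $\mathbb E(2^j\xi_i^j)^8\le C$. Each entry of $\xi^j$ is independent of all but $4^{j+1}$ entries, so
$$\mathbb E\|\xi^j\|_4^4\le CN2^{-4j},\qquad\operatorname{Var}\|\xi^j\|_4^4\le CN2^{-6j}.$$
By Chebyshev's inequality, $\|\xi^j\|_4^4\le CN2^{-3j}$ except with probability $C/N$. With high probability this holds for all $j$. Hölder's inequality and (13) then bound the $j$-th term of the sum in (12) by $C2^{-j/4}(nT(y)\|y\|_2)^{1/2}$. Summing over $j$ proves (9).

Finally, put $Y=P\|v-u^*\|_2^2$. Since $Av,m\in[a,1]^N$, the mean of $K(v)$ is at most $P\sum_i(Av-m)_i^2/(Av)_i\le CY$. Its variance is $P\sum_im_i\ln^2((Av)_i/m_i)\le CY$. A deviation of size $Y+n$ has probability at most $CY/(Y+n)^2\le C/n$, which proves (10). $\square$

From now on we work on the event where (8) and (9) hold. For $u\ge0$, define
$$\phi:=\sqrt{(Au+m)/2}-\sqrt m,\qquad d(u):=P\|\phi\|_2^2.$$
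Passing to the midpoint in this way is a standard device for likelihood estimators [16].

**Lemma 4** (fidelity bounds) *For all $u\ge0$, with $d=d(u)$, we have $d\le CP\|u-u^*\|_2^2$ and*
$$K(u)\ge-8n\sqrt d,\tag{14}$$
$$K(u)\ge d-C\big[\sqrt P\,n\,(T(u)+n)\big]^{1/2}d^{1/4}-C\ln n,\tag{15}$$
$$K(u)\ge d-C\sqrt P\,\Lambda\,(T(u)+n).\tag{16}$$
*If also $u\le1$, then*
$$P\|u-u^*\|_2^2\le\begin{cases}Cd&\text{under (B3)(i)},\\ C(d+T(u)+n)&\text{under (B3)(ii)}.\end{cases}\tag{17}$$

*Proof* Let $\bar m=(Au+m)/2$, so that $\bar m-m=\phi^2+2\sqrt m\,\phi$. Since $\ln x\le2(\sqrt x-1)$, we have $\ln(\bar m/m)\le2\phi/\sqrt m$. Convexity of $K$ and $K(u^*)=0$ give
$$K(u)\ge2K\Big(\frac{u+u^*}2\Big)\ge2d-4\sqrt P\,\langle\xi,\phi\rangle.$$
Now (14) follows from (8). The square root is Lipschitz on $[a/2,\infty)$, so $T(\phi)\le C(T(u)+n)$. Applying (9) and $C\sqrt{d\ln n}\le d+C\ln n$ gives (15) and (16).

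Next,
$$\phi=\frac{A(u-u^*)}{2(\sqrt{\bar m}+\sqrt m)}.$$
The denominator is at least $2\sqrt a$, which gives the upper bound on $d$. If $u\le1$, the denominator is at most $4$, so $P\|A(u-u^*)\|_2^2\le16d$. This proves (17) in case (i).

In case (ii), (2) gives $\|u-Au\|_2^2\le\|u-Au\|_1\le bT(u)$, and likewise for $u^*$. The triangle inequality completes the proof. $\square$

The next lemma is where the linear growth of the Poisson fidelity matters.

**Lemma 5** (fitting the noise) *Let $u^*$ be a stripe image. There is a constant $c_1>0$ such that, for every $1\le H\le\max\{1,n/P\}$, some $v\in[1/4,H]^N$ satisfies*
$$K(v)\le-c_1N,\qquad R(v)\le Cn/\sqrt H.$$

*Proof* For $0<\eta\le1/4$, let $w=u^*+\eta\operatorname{sign}(\zeta)/\sqrt P\in[1/4,1]^N$ and $z=A(w-u^*)/m$. Since $m\ge1/2$, we have $|z|\le2\eta/\sqrt P\le1/2$. On this range $-\ln(1+z)\le-z+z^2$. By (8),
$$K(w)\le\langle Pm-f,z\rangle+\langle f,z^2\rangle\le-\eta\|\zeta\|_1+8\eta^2N\le-2c_1N$$
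for suitable constants $\eta$ and $c_1\le1/9$. If $H<2$, take $v=w$ and use $R\le\sqrt2\,n$.

If $H\ge2$, then $PH\le n$, so $k:=\lfloor c_1N/(PH)\rfloor\ge c_1N/(2PH)$. Obtain $v$ from $w$ by raising $k$ pairwise nonadjacent pixels to the value $H$. Raising pixels cannot increase the logarithmic part of $K$. Hence
$$K(v)\le K(w)+PkH\le-c_1N.$$
Each raised pixel has four edges with difference at least $H/2$, so $\|Dv\|_2^2\ge kH^2\ge cNH/P$. By (2) and $P\le N$,
$$T(v)\le n/2+N/\sqrt P+4kH\le CN/\sqrt P.$$
Dividing the two estimates gives $R(v)\le Cn/\sqrt H$. $\square$

**Theorem 1** (lower bound) *Assume (B1). There is a constant $\kappa\in(0,1)$ with the following property. Let $1\le P\le(\kappa/4)^{3/2}N$, and let $u^*=u^q$ with $q=\kappa\tau$. With high probability, simultaneously for all $\beta>0$, $t_1\in[0,1/4]$ and $t_2\in[1,\infty]$, every near-minimizer $\hat u$ of (4) satisfies*
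$$\|\hat u-u^*\|_2^2>\frac Q8,\qquad\text{and hence}\qquad\mathrm{MSE}(\hat u)\ge\frac\kappa{256}\,r(n,P).$$

*Proof* The constants below do not depend on $\kappa$. The range of $P$ gives $4/n\le q\le\sqrt n$, so $u^q$ is defined. Put $q_0=\min\{1,q\}\ge1/n$. By (5),
$$Pq\sqrt{q_0}\le\kappa\sqrt n,\qquad Pq\le\kappa n,\qquad Pnq\ge\kappa n^{3/2}.\tag{18}$$
We include in our event the bound (10) for the image $\frac12\mathbf1$. By (7) and (18), it gives $K(\frac12\mathbf1)\le CPnq$ for large $n$.

Suppose that a near-minimizer satisfies $\|\hat u-u^*\|_2^2\le Q/8$. Write $\hat T=T(\hat u)$ and
$$H:=\min\{t_2,\max\{1,q\}\},\qquad\text{so that}\qquad Hq_0=\min\{t_2,q\}.$$
Lemma 1 and (3) give $\|D\hat u\|_2^2\le4Hq_0\hat T$. Together with Lemma 4, we obtain
$$\hat T\ge\frac n8,\qquad R(\hat u)\ge\frac12\sqrt{\frac{\hat T}{Hq_0}},\qquad d(\hat u)\le CPnq.\tag{19}$$

*Step 1: the weight is small.* By (14), (18) and (19),
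$$K(\hat u)\ge-C\sqrt\kappa\,N\ge-c_1N/2$$
if $\kappa$ is small. By (18), $H\le\max\{1,n/P\}$, so Lemma 5 applies, and its image $v$ is feasible. The inequality $E(\hat u)\le E(v)+1$ gives $\beta c_1N/2\le Cn/\sqrt H+1$. Therefore
$$\beta\le\frac C{n\sqrt H}.\tag{20}$$

*Step 2: a constant image is better.* Comparing $\hat u$ with $\frac12\mathbf1$, and using (15), (19) and (20), we get
$$R(\hat u)\le3+\beta\big[K(\tfrac12\mathbf1)-K(\hat u)\big]\le3+\frac C{n\sqrt H}\Big[Pnq+(\sqrt P\,n\hat T)^{1/2}(Pnq)^{1/4}\Big].$$
Multiply by $(Hq_0/\hat T)^{1/2}$ and apply (19) and $Hq_0\le\sqrt n$. This yields
$$\frac12\le Cn^{-1/4}+C\,\frac{Pq\sqrt{q_0}}{\sqrt n}+C\Big(\frac{Pq_0\sqrt q}{\sqrt n}\Big)^{1/2}.$$
Since $q_0\sqrt q\le q\sqrt{q_0}$, (18) bounds the right side by $C(n^{-1/4}+\kappa+\sqrt\kappa)$. This is a contradiction for small $\kappa$ and large $n$.

Thus $\|\hat u-u^*\|_2^2>Q/8$. The bound on the MSE follows from $Q/8\ge nq/256$. $\square$

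**Theorem 2** (matching upper bound) *Assume (B1)–(B3), and take the box $[0,1]$. Put $\gamma:=\max\{1,\|Du^*\|_2/\sqrt{Ln\tau}\}$. There is a constant $c_2>0$ such that, for $\beta=c_2/(n\gamma)$, with high probability every near-minimizer satisfies*
$$\mathrm{MSE}(\hat u)\le C\,r(n,P).$$
*If $P\le\sqrt n$, then $\gamma=1$, so the weight does not depend on $u^*$.*

*Proof* The last claim holds because $\|Du^*\|_2^2\le Ln$ by (3), and $\tau\ge1$ for $P\le\sqrt n$.

Put $d_*=Pn\tau=\max\{n^{3/2},P^{1/3}n^{4/3}\}$. For $u\in[0,1]^N$, write $d=d(u)$ and $X=n\gamma R(u)$. By (3),
$$\|Du\|_2^2\le T(u)\le R(u)^2\le\sqrt2\,X.\tag{21}$$
We claim that
$$\sqrt P\,\|Du\|_2\le C\gamma\,(d+d_*+X)^{1/2}.$$
Under (B3)(ii) this follows from (21). Under (B3)(i), (2) and (17) give $\sqrt P\|Du\|_2\le\gamma\sqrt{Ld_*}+C\sqrt d$, which also proves it.

Since $T(u)=R(u)\|Du\|_2$, the claim and Young's inequality give, for any fixed constant $C'$,
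$$C'\big(\sqrt P\,nT(u)\big)^{1/2}d^{1/4}\le CX^{1/2}(d+d_*+X)^{1/2}\le\tfrac14(d+d_*)+CX.$$
Similarly, $C'(\sqrt Pn^2)^{1/2}d^{1/4}\le d/4+CP^{1/3}n^{4/3}$. Thus (15) becomes
$$K(u)\ge d/2-C_1X-Cd_*$$
for a constant $C_1$. With $c_2=1/(2C_1)$, we conclude that
$$E(u)/\beta\ge d/2+C_1X-Cd_*.\tag{22}$$

Now take $v$ from Lemma 2 with $k=n\min\{1,\tau\}$. Here $s\ge\gamma\sqrt k$, so (5) gives
$$\frac{R(v)+1}\beta\le\frac{Cn^2}{\sqrt k}=Cd_*.$$
By (10), with high probability $K(v)\le C(Pk+n)\le Cd_*$. Comparing $\hat u$ with $v$ in (22), we find that both $d$ and $X$ are at most $Cd_*$ at $u=\hat u$. Finally, (17) and (21) give $P\|\hat u-u^*\|_2^2\le Cd_*=CPN\,r(n,P)$. $\square$

**Theorem 3** (an accurate local minimizer) *Assume (B1)–(B3), and take the box $[0,1]$. There is a weight $\beta$, depending on $u^*$ only through $\|Du^*\|_2$, such that with high probability (4) has a local minimizer $\tilde u$ with*
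$$\mathrm{MSE}(\tilde u)\le\frac{C(\ln n)^{3/2}}{n\sqrt P}.$$

*Proof* Put $d_0=n\sqrt P\Lambda$ and $k=\min\{n,d_0/P\}\ge1$. Take $s$ and $v$ from Lemma 2. For a constant $\Gamma\ge L+16$ to be chosen, let
$$\beta=\frac n{\Gamma sd_0},\qquad\mathcal W=\{u\in[0,1]^N:T(u)\le\Gamma n\}.$$
Until $\Gamma$ is fixed, the constants do not depend on it.

We have $v\in\mathcal W$. By Lemma 2 and (10), with high probability $E(v)/\beta\le C\Gamma d_0$. Since $E$ is lower semicontinuous, it has a minimizer $\tilde u$ on the compact set $\mathcal W$. By (16),
$$\Gamma d_0\,\frac sn\,R(\tilde u)+d(\tilde u)\le C\Gamma d_0.$$
Hence $R(\tilde u)\le Cn/s$ and $d(\tilde u)\le C\Gamma d_0$.

We next show that $\|D\tilde u\|_2\le C\sqrt\Gamma\,s$. If $k=n$, then (3) gives $\|D\tilde u\|_2^2\le\Gamma n\le\Gamma s^2$. For large $n$, this covers case (B3)(ii). Otherwise $k=d_0/P$ and (B3)(i) holds, so (2) and (17) give
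$$\|D\tilde u\|_2\le s+C\sqrt{\Gamma k}\le C\sqrt\Gamma\,s.$$

Consequently $T(\tilde u)=R(\tilde u)\|D\tilde u\|_2\le C\sqrt\Gamma\,n$. Fix $\Gamma$ so large that this is less than $\Gamma n$. The constraint on $T$ is then inactive, so $\tilde u$ is a local minimizer of (4). By (17), $P\|\tilde u-u^*\|_2^2\le Cd_0$, which is the claim. $\square$

**Remark** For fixed $P$ and large $n$, the image in Theorem 1 is a single bar of width about $\kappa\sqrt n/P$ and contrast $1/4$. No near-minimizer reduces the squared error below one eighth of the error of deleting the bar. On this image, the PSNR of global minimizers is at most $5\log_{10}n+O(1)$ decibels. The PSNR of $\tilde u$ is at least $(10-o(1))\log_{10}n$.

## 5 Comparative Results

### 5.1 Total Variation and the Minimax Rate

The following benchmarks are Poisson counterparts, up to logarithms, of the Gaussian results in [8, 9]. Part (b) uses Assouad's hypercube argument [17].

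**Proposition 1** *Assume (B1) and $1\le P\le N$.*

*(a) Under (B2) and (B3), let $\lambda=C\sqrt P\Lambda$ with a suitable constant $C$. With high probability, every minimizer of $\lambda T+K$ on $[0,1]^N$ has $\mathrm{MSE}\le C\Lambda/(n\sqrt P)$.*

*(b) For every estimator, there is $u^*\in\mathcal U$ on which $\mathrm{MSE}\ge c/(n\sqrt P)$ with probability at least $1/8$.*

*Proof* (a) Take the constant in $\lambda$ to be twice the one in (16). Comparing a minimizer $u$ with $u^*$ gives $d(u)+\lambda T(u)/2\le C\lambda n$. Now apply (17).

(b) Blurred data can be simulated from unblurred data by displacing each photon independently according to the kernel. It therefore suffices to treat $A=I$ and randomized estimators.

Start from $\frac12\mathbf1$, and choose $k=\lfloor n\sqrt P\rfloor$ pixels. Raise each of them by $1/(4\sqrt P)$, independently with probability $1/2$. By (2), all the resulting images lie in $\mathcal U$. The two possible Poisson laws at a pixel have Kullback–Leibler divergence at most $1/8$.

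Round the estimate at each chosen pixel to the nearer candidate value. By Pinsker's inequality, each rounding is wrong with probability at least $3/8$. Hence at least $k/4$ roundings are wrong with probability at least $1/8$. Each contributes at least $1/(64P)$ to the squared error. The same probability bound must then hold for at least one of the images. $\square$

### 5.2 Algorithmic Behavior

In our scaling, the ADMM scheme [1, (11)] with exact subproblems is
$$\begin{aligned}u^+&=\operatorname*{arg\,min}_{u\in[t_1,t_2]^N}\ \frac{T(u)}{\|g\|_2}+\beta K(u)+\frac\rho2\|Du-g+t\|_2^2,\\ g^+&=\operatorname*{arg\,min}_{g'}\ \frac{T(u^+)}{\|g'\|_2}+\frac\rho2\|Du^+-g'+t\|_2^2,\\ t^+&=t+Du^+-g^+.\end{aligned}\tag{23}$$

**Corollary 1** *Assume (B1), (B3) and $1\le P\le cN/(\ln n)^9$, and let $u^*$ be the image of Theorem 1. With high probability, the local minimizer $\tilde u$ of Theorem 3 is the image component of a fixed point of (23) for all sufficiently large $\rho$. Moreover, every near-minimizer $\hat u$, for any parameters allowed in Theorem 1, satisfies*
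$$\mathrm{MSE}(\hat u)\ge\frac{c}{(\ln n)^{3/2}}\max\Big\{\Big(\frac nP\Big)^{1/2},\Big(\frac{n^2}P\Big)^{1/6}\Big\}\,\mathrm{MSE}(\tilde u).$$

*Proof* The inequality combines Theorems 1 and 3. In the stated range of $P$, Theorem 3 gives $\|\tilde u-u^*\|_2^2\le Q/8$. Hence $\tilde u$ is nonconstant by Lemma 1. Put
$$g=D\tilde u,\qquad t=-\frac{T(\tilde u)}{\rho\|g\|_2^3}\,g,\qquad\rho>\frac{T(\tilde u)}{\|g\|_2^3}.$$

The objective of the $u$-subproblem is convex, and its directional derivatives at $\tilde u$ equal those of $E$. So $\tilde u$ solves this subproblem. Any two solutions have the same gradient and thus differ by a constant. Since $f\ne0$, the function $K$ is strictly convex along constants, and $u^+=\tilde u$.

The vector $D\tilde u+t$ is a positive multiple of $g$, so $g^+$ lies on the ray through $g$. On this ray, the objective of the second subproblem is strictly convex and its derivative vanishes at $g$. Thus $g^+=g$ and $t^+=t$. $\square$

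Strengthening the convergence theorem of [1] from stationary points to global minimizers therefore cannot give a near-minimax guarantee for $P\le n^{2-\varepsilon}$. On the stripe image, under (B3), it would rule out a fixed point that is polynomially more accurate than every global minimizer.

## 6 Conclusion

We proved that, for $1\le P\le cn^2$ and any nonnegative blur of fixed support, global minimizers of the $L_1/L_2$ Poissonian model have worst-case error at least of order $r(n,P)$, whatever the weight and the admissible box. For well-conditioned blurs or bounded peaks, this order is exact, while a local minimizer of the same model is minimax up to a logarithmic factor.

These are asymptotic worst-case results with unoptimized constants, so they do not conflict with the experiments in [1]. They do not cover the undersampled Fourier operators used there for super-resolution and MRI. We also have not shown that ADMM reaches $\tilde u$ from a standard initialization. Finding an initialization and a data-driven weight with that guarantee remains open.
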